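# A SHORT PROOF OF COMBETTES' STRONG CONVERGENCE THEOREM FOR BLOCK-ITERATIVE OUTER APPROXIMATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes proved that a generic outer approximation algorithm in a reflexive Banach space converges strongly, provided that it is tight under admissible control or strongly tight under coercive control. The objective is lower semicontinuous, convex, and uniformly convex on a suitable bounded set, and the constraints have a weak sequential closedness property. A short proof of this theorem is given under the original hypotheses. It rests on one observation: the bases of the algorithm cut pieces of vanishing diameter from the level set at the limiting objective value. A single feasible weak cluster point then forces convergence in norm, and the passage from weak to strong convergence disappears from the argument. The same proof allows the control conditions to be relaxed.

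**Key words.** block-iterative, convex programming, Haugazeau's method, outer approximation, reflexive Banach space, uniformly convex function

**AMS subject classifications.** 49M27, 65K05, 90C25

## 1. Introduction.

Let $(S_i)_{i\in I}$ be a family of closed convex sets in a real reflexive Banach space $\mathcal X$ and let $J\colon\mathcal X\to\,]-\infty,+\infty]$ be proper. This note concerns the problem

$$\text{(P)}\qquad \text{find }\ \overline x\in S\triangleq\bigcap_{i\in I}S_i\quad\text{such that}\quad J(\overline x)=\overline J\triangleq\inf_{x\in S}J(x).$$

The standing assumptions are those of [5].

(A1) $J$ is convex and lower semicontinuous.

(A2) A closed convex set $E\supset S$ and a point $u\in S$ with $J(u)<+\infty$ are given, the set $C=\{x\in E\mid J(x)\le J(u)\}$ is bounded, and

$$(\forall (y,z)\in C^2)\quad J\Big(\frac{y+z}{2}\Big)\le\frac{J(y)+J(z)}{2}-c(\|y-z\|),\tag{1.1}$$

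where $c\colon\mathbb R_+\to\mathbb R_+$ is nondecreasing and vanishes exactly at $0$.

(A3) Each $S_i$ has the form $\{x\in\mathcal X\mid g_i(x)\le0\}$, where $g_i\colon\mathcal X\to\,]-\infty,+\infty]$ is such that $g_i(y)\le0$ whenever $y_n\rightharpoonup y$ and $\overline{\lim}_n\,g_i(y_n)\le0$.

Outer approximation methods go back to the cutting plane algorithms of Cheney and Goldstein [4] and Kelley [10], and to the schemes of Haugazeau [9] and Laurent and Martinet [11]. We refer to [5] for an account of these works. There, Combettes unified such methods in Algorithm 1.1 below. His main result [5, Thm. 3.1] states that its orbits converge strongly to the solution of (P) under tightness and admissible control, or under strong tightness and coercive control (see Definitions 3.1 and 3.2).

The proof in [5] follows the usual weak-to-strong route. All weak cluster points are shown to be feasible and are identified with the unique solution. Weak convergence of the whole orbit follows, and then convergence of the values to $\overline J$. A further limit argument, based on uniform convexity, finally gives strong convergence. The Hilbert space theory likewise relies on the feasibility of all weak cluster points [2], [6, section 4.3], and the recent proof of [12, Thm. 3.1(vii)] takes the same route.

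More direct arguments are available under additional hypotheses. Bauschke, Chen, and Wang [1] obtain a Cauchy sequence when projections onto *nested* outer approximations are computed in a Hilbert space. Pang [13, Thm. 4.8] bounds both $\|x_{n+1}-x_n\|$ and $\|\overline x-x_n\|$ by differences of objective values, for a smooth strongly convex objective on $\mathbb R^N$. He then uses a linear regularity assumption to prove that the values tend to $\overline J$.

Our purpose is to give a direct proof of the full theorem. We intersect the outer approximations with the level set of $J$ at the height $\lim_nJ(x_n)$ reached by the orbit itself. The diameters of the resulting sets tend to zero, whether or not that height is $\overline J$. The $n$th set contains $x_n$, $x_{n+1}$, and every feasible weak cluster point, and the theorem can be read off from these inclusions.

The estimate behind this is classical. Small slices of convex sets are studied by Fan and Glicksberg [7], shrinking level sets characterize well-posedness in Furi and Vignoli [8], and the midpoint inequality is applied to the pair $(x_n,x_{n+1})$ in [5, (3.2)]. Our treatment of the control conditions is adapted from [5]. What is contributed here is the choice of sets, which makes one estimate replace the entire weak-to-strong argument.

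In the algorithm, $\mathfrak m(A)$ stands for the minimizer of $J$ over $A$.

ALGORITHM 1.1 (see [5]). *Start from $D_0=E$ and $x_0=\mathfrak m(E)$. For $n=0,1,\dots$, perform the following steps.*

Step 1. *Select a nonempty finite block $I_n\subset I$ and a closed convex set $H_n\supset\bigcap_{i\in I_n}S_i$ (the cut).*

Step 2. *Compute $x_{n+1}=\mathfrak m(E\cap D_n\cap H_n)$.*

Step 3. *Select a closed convex set $D_{n+1}\supset S$ (the base) for which $x_{n+1}=\mathfrak m(D_{n+1})$.*

Section 2 fixes notation. The theorem is proved in section 3, and weaker control conditions are considered in section 4.

## 2. Preliminaries.

Weak and strong convergence are written $\rightharpoonup$ and $\to$, and $\operatorname{diam}A=\sup_{(y,z)\in A^2}\|y-z\|$. An *orbit* is a sequence $(x_n)_{n\ge0}$ produced by Algorithm 1.1, taken together with its blocks and bases. By construction, for every $n\in\mathbb N$,

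$$D_n\text{ is convex},\qquad x_n\in E,\qquad x_n=\mathfrak m(D_n),\qquad \{x_{n+1}\}\cup S\subset D_n.\tag{2.1}$$

No other property of the algorithm will be needed. The only outside result used in section 3 is the following textbook fact.

LEMMA 2.1 (see [3, Chap. 3]). *Let $K$ be a bounded closed convex subset of a reflexive Banach space. Then $K$ is weakly compact, and every sequence in $K$ has a subsequence that converges weakly to a point of $K$.*

## 3. Convergence analysis.

### 3.1. The convergence theorem.

Given an orbit $(x_n)_{n\ge0}$, set

$$\lambda=\sup_{n\ge0}J(x_n),\qquad K=\{x\in E\mid J(x)\le\lambda\},\qquad K_n=K\cap D_n.\tag{3.1}$$

PROPOSITION 3.1. *The following hold.*

(i) *$\lambda\le\overline J$, and $K$ is bounded, closed, and convex.*

(ii) *$(\forall n\in\mathbb N)\ \ \{x_n,x_{n+1}\}\cup(K\cap S)\subset K_n$.*

(iii) *$\operatorname{diam}K_n\to0$.*

*Proof.* Since $x_n$ minimizes $J$ over $D_n\supset\{x_{n+1}\}\cup S$, we have $J(x_n)\uparrow\lambda\le\overline J\le J(u)$. Thus $K\subset C$, and (i) follows from (A1)–(A2). Item (ii) is immediate from (2.1) and (3.1). For (iii), take $y$ and $z$ in $K_n$. Their midpoint lies in $D_n$, so (1.1) gives

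$$J(x_n)\le J\Big(\frac{y+z}{2}\Big)\le\lambda-c(\|y-z\|).\tag{3.2}$$

Hence, for any $\varepsilon>0$, we have $\operatorname{diam}K_n\le\varepsilon$ as soon as $\lambda-J(x_n)<c(\varepsilon)$. $\square$

The next two definitions come from [5]. There, the tightness conditions are imposed on all orbits; here they are needed only for the orbit at hand.

DEFINITION 3.1. *The control is*

- admissible *if $I$ is countable and, for each $i\in I$, there is an integer $M_i\ge1$ such that $i\in I_n\cup\dots\cup I_{n+M_i-1}$ for every $n\in\mathbb N$;*
- coercive *if one can choose indices $\mathrm i(n)\in I_n$ in such a way that*

$$\overline{\lim}_n\,g_{\mathrm i(n)}(x_n)\le0\quad\Rightarrow\quad\overline{\lim}_n\,\sup_{i\in I}g_i(x_n)\le0.\tag{3.3}$$

DEFINITION 3.2. *The orbit is*

- tight *if $\overline{\lim}_k\,g_i(x_{n_k})\le0$ whenever $i\in I$, $(n_k)_{k\ge0}$ is strictly increasing, and $i\in I_{n_k}$ for all $k$;*
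- strongly tight *if $\overline{\lim}_n\max_{i\in I_n}g_i(x_n)\le0$.*

THEOREM 3.1 (Combettes [5, Thm. 3.1]). *Assume* (A1)–(A3), *and let $(x_n)_{n\ge0}$ be an orbit of Algorithm* 1.1 *for which one of the following holds:*

(i) *the orbit is tight and the control is admissible;*

(ii) *the orbit is strongly tight and the control is coercive.*

*Then* (P) *has a unique solution $\overline x$, and $x_n\to\overline x$.*

*Proof.* It suffices to find a point $x\in K\cap S$. Indeed, Proposition 3.1 then gives

$$\|x_n-x\|\le\operatorname{diam}K_n\to0\qquad\text{and}\qquad J(x)\le\lambda\le\overline J.\tag{3.4}$$

So $x$ solves (P) and is the limit of the orbit. Any solution has the same value as $x$, hence lies in $K\cap S$ and equals this limit.

By Lemma 2.1, some subsequence satisfies $x_{n_k}\rightharpoonup x\in K$. Fix $i\in I$. We show that $g_i(x)\le0$.

(i): By admissibility and the pigeonhole principle, there is $j\in\{0,\dots,M_i-1\}$ such that $i\in I_{n_k+j}$ for infinitely many $k$. Along these $k$, tightness gives $\overline{\lim}_k\,g_i(x_{n_k+j})\le0$. Moreover $x_{n_k+j}\rightharpoonup x$, because $j$ is fixed and $\|x_{n+1}-x_n\|\le\operatorname{diam}K_n\to0$. Now apply (A3).

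(ii): Strong tightness implies the premise of (3.3). Hence $\overline{\lim}_k\,g_i(x_{n_k})\le0$, and (A3) applies again. $\square$

### 3.2. Comments.

The proof uses uniform convexity once, in (3.2), and it examines one weak cluster point. The following steps in the proof of [5, Prop. 3.1(vi)] are no longer needed:

- knowing beforehand that (P) has a unique solution;
- identifying every weak cluster point with that solution;
- proving weak convergence of the whole orbit;
- proving that $J(x_n)\to\overline J$;
- passing to the weak limit in the midpoints $(x_n+\overline x)/2$ to obtain strong convergence.

Proposition 3.1 also replaces the separate proof that $x_{n+1}-x_n\to0$ in [5, Prop. 3.1(vii)].

The choice of level in (3.1) is what permits this. At level $\overline J$, the diameter bound would involve $\overline J-J(x_n)$, whose convergence to zero is the substance of the theorem. At level $\lambda$ it involves $\lambda-J(x_n)$, which tends to zero by monotonicity alone. Furthermore, the sets $K_n$ are compared only through the points they share. The bases therefore need not be nested, as they are in the Cauchy argument of [1].

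## 4. Further results.

Nothing in this section is needed for Theorem 3.1. Since one point of $K\cap S$ suffices, the control has to behave well only infinitely often.

THEOREM 4.1. *Assume* (A1)–(A3), *and let $(x_n)_{n\ge0}$ be an orbit of Algorithm* 1.1 *for which one of the following holds:*

(i) *the orbit is tight and, for every finite set $F\subset I$, there is an integer $M\ge1$ such that*

$$F\subset I_n\cup\dots\cup I_{n+M-1}\quad\text{for infinitely many }n;\tag{4.1}$$

(ii) *$\underline{\lim}_n\sup_{i\in I}g_i(x_n)\le0$.*

*Then $x_n\to\overline x$.*

*Proof.* As in (3.4), it is enough to prove that $K\cap S\ne\varnothing$.

(i): Fix a finite set $F\subset I$. By Lemma 2.1, we can choose $x_{n_k}\rightharpoonup x\in K$ with every $n_k$ satisfying the inclusion in (4.1). Part (i) of the preceding proof, with $M$ in place of $M_i$, shows that $x\in S_i$ for each $i\in F$. Thus the sets $(K\cap S_i)_{i\in I}$ have the finite intersection property. They are weakly compact by Lemma 2.1, so they have a common point.

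(ii): Choose a subsequence along which $\sup_{i\in I}g_i(x_n)$ tends to its lower limit, and extract from it a subsequence converging weakly to some $x\in K$. By (A3), $x\in S$. $\square$

COROLLARY 4.1. *Assume* (A1)–(A3).

(i) *If $I$ has two elements and each belongs to infinitely many blocks, then every tight orbit converges strongly to $\overline x$.*

(ii) *Suppose that $I$ is countable and that the blocks $(I_n)_{n\ge0}$ are independent and identically distributed, with $\mathsf P[i\in I_0]>0$ for every $i\in I$. Then, for almost every realization of the blocks, every tight orbit generated with them converges strongly to $\overline x$.*

*Proof.* We verify (4.1) in both cases.

(i): If $I_n\cup I_{n+1}\ne I$ for all large $n$, then the blocks are eventually equal to one fixed singleton, contrary to the hypothesis. So (4.1) holds with $M=2$.

(ii): Let $F=\{i_0,\dots,i_{M-1}\}$. The events $\bigcap_{j=0}^{M-1}[\,i_j\in I_{kM+j}\,]$, $k\in\mathbb N$, are independent and have the same positive probability. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. Since there are only countably many finite sets $F$, the claim follows. $\square$

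The control in Corollary 4.1(i), in which every index is used infinitely often, is called chaotic in [5]. Convergence under this control is obtained in [5, Prop. 3.3] with the extra assumption that the orbit has at most one weak cluster point. For two constraints that assumption is therefore unnecessary; we make no claim about arbitrary chaotic control of three or more. Random activation for best approximation problems in Hilbert spaces is studied by Madariaga [12], whose results also cover uncountable families and are not contained in Corollary 4.1(ii).
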